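\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\pa}{\mathbf{a}}
\newcommand{\pu}{\mathbf{u}}
\newcommand{\pw}{\mathbf{w}}
\newcommand{\px}{\mathbf{x}}
\newcommand{\py}{\mathbf{y}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\tIP}{t_{\rm IP}}
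\newcommand{\AlgIP}{\cA_{\rm IP}}
\newcommand{\AlgNext}{\cA_{\rm NextCoordinate}}
\newcommand{\AlgRec}{\cA_{\rm RecConcave}}

\title{Private Learning of Halfspaces:\\ A Short Reduction to the Interior Point Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kaplan, Mansour, Stemmer and Tsfadia [NeurIPS 2020] proved that
$\approx d^{2.5}\cdot 2^{O(\log^*|G|)}$ examples suffice to learn halfspaces over a
finite grid $G\subset\R^d$ with differential privacy. We give a short proof of this
theorem by a direct reduction to the one-dimensional interior point problem. The
learner chooses the coefficients of the halfspace one by one, each from a random
subsample that is conditioned on being consistent with the earlier choices. Accuracy
follows from a union bound, and privacy from a pairing argument. The same proof
gives the recent bound $\approx d^{2.5}\log^*|G|$ of Karni and Tsfadia. An appendix,
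which these results do not use, lowers the exponent in the first bound from $2.5$
to $1.9$.
\end{abstract}

\section{Introduction}

A classifier that is trained on personal records may reveal those records to anyone
who inspects it. Private learning~\cite{KLNRS11} guards against this by asking that
the distribution of the classifier depend only slightly on each training example.

\begin{definition}[\cite{DMNS06}]
Two databases of the same size are \emph{neighbors} if they differ in a single row.
A randomized algorithm $\cA$ is \emph{$(\eps,\delta)$-differentially private} if
$\Pr[\cA(\cS)\in\cE]\le e^{\eps}\Pr[\cA(\cS')\in\cE]+\delta$ for all neighbors
$\cS,\cS'$ and all sets $\cE$ of outputs.
\end{definition}

The cost of this requirement is measured by the \emph{sample complexity}, the number
of examples that the learner needs. For halfspaces, the known upper bounds rest on
long arguments. The purpose of this paper is to replace them with a short one.

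\subsection{Existing Results}

Let $G=\{-X,\dots,X\}^d$, and ignore for now the accuracy, confidence and privacy
parameters. Halfspaces over $G$ can be learned from $O(d)$ examples without privacy,
and from $O(d^2\log X)$ examples by the generic private learner of~\cite{KLNRS11}.
For $d=1$ and small $\delta>0$, the dependence on $X$ drops to
$2^{O(\log^*X)}$~\cite{BNS16,BNSV15} and even to $\tilde O(\log^*X)$~\cite{CLNSS23},
while $\Omega(\log^*X)$ examples are necessary~\cite{BNSV15,ALMM19}. Proper learning
in one dimension is equivalent to the \emph{interior point problem}: given some
numbers, privately output a number between the smallest and the
largest~\cite{BNSV15}.

For general $d$, Beimel, Moran, Nissim and Stemmer~\cite{BMNS19} obtained the bound
$\approx d^{4.5}\cdot2^{O(\log^*X)}$ by working on one coordinate at a time. Kaplan,
Mansour, Stemmer and Tsfadia~\cite{KMST20} improved it to
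$\approx d^{2.5}\cdot2^{O(\log^*X)}$. They view each example as a linear constraint,
convexify the function that counts satisfied constraints, and maximize the result
with a private quasi-concave optimizer. Much of their proof goes into two further
tasks. The optimizer needs finite domains, which they derive from the structure of
the maximizers and Cramer's rule. Also, examples may fall on the boundary of the
output halfspace, which they handle with a margin bound and a random perturbation.

Nissim, Tsfadia and Yan~\cite{NTY26} replaced the optimizer with an interior point
algorithm applied to the solutions of disjoint blocks of the data, and obtained
$\approx d^{5.5}\log^*X$. The work closest to ours is by Karni and
Tsfadia~\cite{KT26}, who reached
$\approx\min\{d^{2.5}\log^*X,\ d^{2.5}+d^{1.5}2^{\log^*X}\}$. They observed that
convexification can be avoided by restoring realizability after each coordinate.
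They restore it with the LabelBoost relabeling procedure~\cite{BNS15}, passing
relabeled samples from round to round through two alternating reservoirs. This
requires a joint privacy analysis of consecutive rounds, and the application to
halfspaces again includes perturbation and finite-domain arguments.

\subsection{Our Results}

We prove the following theorem. Logarithms and iterated logarithms in asymptotic
bounds are taken to be at least $1$.

\begin{theorem}[Learning Halfspaces]\label{thm:main}
Let $\alpha,\beta,\eps\in(0,1]$ and $\delta\in(0,1/2)$, and let $G\subset\R^d$ be
finite. Halfspaces over $G$ have a proper $(\eps,\delta)$-differentially private
$(\alpha,\beta)$-PAC learner with sample complexity
\[
O\left(d^{2.5}\cdot 2^{O(\log^*|G|)}\cdot
\frac{\log^{1.5}\bigl(\frac1\delta\bigr)\log\bigl(\frac{d}{\alpha\beta}\bigr)}
{\eps\alpha}\right).
\]
\end{theorem}

For the grid we have $\log^*|G|\le\log^*X+\log^*d+O(1)$. Theorem~\ref{thm:main}
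therefore contains the main theorem of~\cite{KMST20}, including its logarithmic
factors; their bound has an additional factor of
$2^{O(\log^*(1/\alpha\beta\eps\delta))}$. Like their main theorem, it is a statement
about sample complexity, and we claim no bound on the running time.

\paragraph{The Linear Feasibility Problem.}
Following~\cite{KMST20}, we treat the examples as a feasible system of linear
constraints, and look for a point that violates few of them. The first coordinate is
easy to choose. Take $t$ disjoint random groups of constraints. Each group allows an
interval of values, and by feasibility the $t$ intervals have a common point. An
interior point of their left ends thus lies in one of the intervals, so it extends to
a solution of a whole random group. Such a solution violates few constraints overall.

The difficulty begins with the second coordinate. Once the first is fixed, the system
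may be slightly infeasible. The intervals may then be disjoint, and an interior point
may miss all of them.

\paragraph{Conditioning on Feasibility.}
Our remedy is to draw the groups \emph{conditioned on their union being feasible},
given the coordinates fixed so far. This event can be exponentially unlikely, but
conditioning on it is harmless for two reasons.
\begin{itemize}
\item Suppose that each constraint is drawn with probability $p$, and that the best
remaining point violates $k$ constraints. Then the event has probability at least
$(1-p)^k$. The same factor $(1-p)^k$ appears in the probability of every bad outcome,
so it cancels.
\item A feasible sample stays feasible when a constraint is removed. This is all that
the usual proof of privacy amplification by subsampling needs.
\end{itemize}
Every round reads the original database, and only the chosen coordinates pass from
one round to the next. Standard composition therefore applies. We need no
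convexification, quasi-concave optimizer or relabeling.

\paragraph{Finite Domains and Boundary Points.}
These two tasks also become immediate. A finite family of constraints defines
finitely many intervals, and we take one point from each. The resulting domain is
exponential in $|G|$, which adds only a constant to its $\log^*$. Moreover, the
argument never uses that constraints are closed. A negative example can thus remain a
strict inequality, and neither a margin nor general position is needed.

\subsection{Other Related Work}

Besides the ideas credited above, we use three familiar ones. Privately combining the
answers of disjoint groups is the sample-and-aggregate method~\cite{NRS07}, which was
applied to a single coordinate in~\cite{NTY26,KT26}. Our union bound is a conditional
form of the elementary $\eps$-net argument (cf.~\cite{HW87}). Our privacy proof pairs
each subsample with the one that lacks the differing row, as in the analysis of
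subsampling~\cite{KLNRS11,BBG18}. Dharangutte and Sanyal~\cite[Section~2.4]{DS26},
following earlier work, use this pairing for scores that are monotone under deletion.
Our contribution is the use of a conditioned subsample to restore feasibility, and the
short proof that results.

\section{Preliminaries}

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$, and use boldface for vectors.
Throughout, $\alpha,\beta,\eps\in(0,1]$ and $\delta\in(0,1/2)$. We shorten
``differentially private'' to ``private''.

\subsection{Preliminaries from Differential Privacy}

The first statement takes the better of basic and advanced composition.

\begin{theorem}[Composition, see~\cite{DRV10}]\label{thm:composition}
Let $\kappa(r,\delta)=\min\{r,\sqrt{8r\ln(2/\delta)}\}$. An adaptive composition of
$r$ algorithms, each $(\eps/\kappa(r,\delta),\,\delta/(2r))$-private, is
$(\eps,\delta)$-private.
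\end{theorem}

\begin{theorem}[Subsampling, see~\cite{BBG18}]\label{thm:subsampling}
Let $\cA$ be $(\eps_0,\delta_0)$-private on databases of size $n$, where $\eps_0\ge0$
and $\delta_0\in[0,1]$. Running $\cA$ on $n$ rows drawn without replacement from a
database of size $rn$ is $((e^{\eps_0}-1)/r,\,\delta_0/r)$-private.
\end{theorem}

\subsection{Preliminaries from Learning Theory}

For $\pw=(\pa,\theta)\in\R^{d+1}$, the halfspace $c_{\pw}\colon G\to\{-1,1\}$ has
$c_{\pw}(\px)=1$ iff $\langle\pa,\px\rangle\ge\theta$. (Allowing $\pa=0$ adds no new
functions, as $G$ is finite.) A learner receives i.i.d.\ points from a distribution
$\mu$ on $G$, labeled by a halfspace $c$. It is an \emph{$(\alpha,\beta)$-PAC learner}
if, for all $\mu$ and $c$, its output $h$ satisfies
$\Pr_{\px\sim\mu}[h(\px)\ne c(\px)]\le\alpha$ with probability at least $1-\beta$. It
is \emph{proper} if $h$ is always a halfspace. Privacy is required on all databases,
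however they are labeled.

\begin{theorem}[\cite{BEHW89}]\label{thm:generalization}
There is a constant $C$ such that the following holds with probability at least
$1-\beta$ for a sample of size
$n\ge\frac C\alpha\bigl(d\log\frac2\alpha+\log\frac2\beta\bigr)$. Every halfspace that
mislabels at most $\alpha n/10$ of the examples has error at most $\alpha$ under $\mu$.
\end{theorem}

\subsection{A Private Algorithm for the Interior Point Problem}

Let $\tIP(N,\delta)$ be the least $t$ for which there is a $(1,\delta)$-private
algorithm $\AlgIP\colon[N]^t\to[N]$ whose output \emph{always} lies between its
smallest and largest inputs, inclusive. Such an algorithm works on any ordered set of
size at most $N$, which we identify with an initial segment of $[N]$.

\begin{proposition}[{\cite[Theorem~3.4]{BNSV15}}]\label{prop:IP}
$\tIP(N,\delta)\le 2^{O(\log^*N)}\log(1/\delta)$.
\end{proposition}

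The cited theorem gives a $(1,\eta)$-private algorithm that fails with probability at
most $\eta$ on $O(2^{\log^*N}\log^*N\cdot\log(\log^*N/\eta))$ inputs. To get the form
above, take $\eta=\delta/5$ and replace a wrong output by the smallest input. Each
output distribution moves by at most $\eta$ in total variation, so the new algorithm
is $(1,(2+e)\eta)$-private.

\subsection{Linear Constraints}

A \emph{constraint} is an open or closed halfspace of $\R^D$. For a database
$\cS=(K_1,\dots,K_n)$ of constraints, a point $\pw\in\R^D$ and a nonempty set
$\cF\subseteq\R^D$, let
\[
\viol(\pw)=\{\ell\in[n]:\pw\notin K_\ell\}
\qquad\text{and}\qquad
\opt(\cF)=\min_{\pw\in\cF}|\viol(\pw)|.
\]

\begin{fact}\label{fact:count}
There are at most $(n+1)^D$ distinct sets $\viol(\pw)$.
\end{fact}

Indeed, complementing a constraint does not change the count, so we may assume that
all are closed. The sets $\{\ell:\langle\pa_\ell,\pw\rangle\ge\theta_\ell\}$, for
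$\pw\in\R^D$, have VC dimension at most $D$~\cite{WD81}, and Sauer's
lemma~\cite{Sauer72} applies.

\section{Choosing One Coordinate}\label{sec:one}

Let $\cK$ be a finite, publicly known family of constraints, and let $\cS\in\cK^n$.
Fix a nonempty convex set $\cF\subseteq\R^D$ and an index $i\in[D]$, and write
$\cF_y=\{\pw\in\cF:w_i=y\}$. Our aim is to choose $y$ privately so that $\opt(\cF_y)$
is not much larger than $\opt(\cF)$.

\subsection{Defining a Finite Domain}

For $\cT\subseteq\cK$, let
\[
I(\cT)=\{w_i:\pw\in\cF\text{ and $\pw$ satisfies every constraint in }\cT\}.
\]
This is the projection of a convex set, hence an interval, possibly empty. Form a set
$\cY$ by choosing one point from each nonempty $I(\cT)$ according to any fixed rule.
Then $1\le|\cY|\le2^{|\cK|}$, the set $\cY$ does not depend on $\cS$, and
$\cF_y\ne\emptyset$ for every $y\in\cY$.

\subsection{The Algorithm}

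In a \emph{random coloring} with parameters $p$ and $t$, each row of $\cS$
independently stays uncolored with probability $1-p$, and otherwise receives a uniform
color from $[t]$. A coloring is \emph{feasible} if some point of $\cF$ satisfies all
the colored constraints. The coloring that colors nothing is feasible, so the algorithm
in Figure~\ref{fig:next} is well defined on every database.

\begin{figure}[ht]
\centering
\fbox{\parbox{.93\textwidth}{
\begin{center}\textbf{Algorithm $\AlgNext$}\end{center}
\begin{itemize}
\item[(i)] Draw a random coloring of $\cS$, conditioned on being feasible.
\item[(ii)] For $j\in[t]$, let $\cT_j$ be the set of constraints of color $j$, and let
$y_j=\min\bigl(\cY\cap I(\cT_j)\bigr)$.
\item[(iii)] Return $y=\AlgIP(y_1,\dots,y_t)$, computed over $\cY$ with privacy
parameters $(1,\delta_0)$.
\end{itemize}}}
\caption{Choosing the $i$th coordinate within $\cF$.}\label{fig:next}
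\end{figure}

\begin{theorem}\label{thm:one}
Let $p,\delta_0\in(0,1/2)$ and $t=\tIP(2^{|\cK|},\delta_0)$. Then $\AlgNext$ is
$(8p,\delta_0)$-private. For every $\cS\in\cK^n$ and $\gamma\in(0,1]$, with probability
at least $1-\gamma$ its output satisfies
\[
\opt(\cF_y)\le\opt(\cF)+\Delta,
\qquad\text{where}\quad
\Delta=\frac tp\ln\frac{t(n+1)^{2D}}{\gamma}.
\]
\end{theorem}

\begin{proof}
\textbf{Utility.}
As the coloring is feasible, $\cY$ contains a point $y^*$ of
$I(\cT_1\cup\dots\cup\cT_t)$. This point lies in every $I(\cT_j)$, so every $y_j$ exists
and is at most $y^*$. Let $j$ be a color with the smallest $y_j$. Then
$y_j\le y\le y^*$, and hence $y\in I(\cT_j)$. So some $\pw\in\cF_y$ satisfies all the
constraints of color $j$, and some $\pu\in\cF$ satisfies all the colored constraints.

Let $k=\opt(\cF)$. If $\opt(\cF_y)>k+\Delta$, then the sets $U=\viol(\pu)$ and
$V=\viol(\pw)$ have sizes $|U|\ge k$ and $|V|>k+\Delta$, and
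\begin{equation}\label{eq:bad}
\text{no row of $U$ is colored, and no row of $V$ has color $j$.}
\end{equation}
For a fixed triple $(U,V,j)$ with these sizes, an \emph{unconditioned} random coloring
satisfies~\eqref{eq:bad} with probability
\begin{equation}\label{eq:prob}
(1-p)^{|U|}\Bigl(1-\frac pt\Bigr)^{|V\setminus U|}
\le(1-p)^k\Bigl(1-\frac pt\Bigr)^{|U\cup V|-k}
\le(1-p)^k e^{-p\Delta/t}.
\end{equation}
An unconditioned coloring is feasible with probability at least $(1-p)^k$, since it
suffices to leave uncolored the $k$ rows violated by a best point of $\cF$. After
conditioning, \eqref{eq:bad} therefore has probability at most $e^{-p\Delta/t}$. By
Fact~\ref{fact:count} there are at most $t(n+1)^{2D}$ triples, so the failure
probability is at most $\gamma$.

\medskip\noindent\textbf{Privacy.}
Let $\cS$ and $\cS'$ differ in row $\ell$, and let $\cE\subseteq\cY$. Write $P(\chi)$
for the unconditioned probability of a coloring $\chi$. For feasible $\chi$, let
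$f(\chi)$ be the probability that $y\in\cE$ given $\chi$. Thus
\[
\Pr[y\in\cE]=\frac{\sum_{\chi\text{ feasible}}P(\chi)f(\chi)}
{\sum_{\chi\text{ feasible}}P(\chi)}.
\]
Let $\Omega$ be the set of feasible colorings that leave row $\ell$ uncolored. Both
$\Omega$ and the restriction of $f$ to $\Omega$ are the same for the two databases. So
is the $P$-weighted average $q$ of $f$ over $\Omega$.

For either database, every feasible coloring outside $\Omega$ is obtained from some
$\chi\in\Omega$ by coloring row $\ell$. The feasible colorings obtained from $\chi$
have total probability at most $\lambda P(\chi)$, where $\lambda=p/(1-p)\le2p$. Each of
them changes at most one input of $\AlgIP$, so its value of $f$ is at most
$e f(\chi)+\delta_0$. The denominator above is thus between $P(\Omega)$ and
$(1+\lambda)P(\Omega)$, and for both databases
\[
\frac q{1+\lambda}\ \le\ \Pr[y\in\cE]\ \le\ q+\lambda(eq+\delta_0).
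\]
Using the upper bound for $\cS$ and the lower bound for $\cS'$ gives
\[
\Pr\nolimits_{\cS}[y\in\cE]
\le(1+e\lambda)(1+\lambda)\Pr\nolimits_{\cS'}[y\in\cE]+\lambda\delta_0
\le e^{8p}\Pr\nolimits_{\cS'}[y\in\cE]+\delta_0.\qedhere
\]
\end{proof}

\section{The Linear Feasibility Problem}

Call a database $\cS\in\cK^n$ \emph{realizable} if some point satisfies all of its
constraints. Applying $\AlgNext$ to each coordinate in turn finds a point that
satisfies nearly all of them.

\begin{theorem}\label{thm:LP}
Let $\kappa=\kappa(D,\delta)$ and $t=\tIP(2^{|\cK|},\delta/(2D))$. There is an
$(\eps,\delta)$-private algorithm that, given a realizable $\cS\in\cK^n$, returns with
probability at least $1-\beta$ a point $\pw^*\in\R^D$ with
\[
|\viol(\pw^*)|\le\frac{16D^2\kappa t}{\eps}\ln\frac{tD(n+1)}{\beta}.
\]
\end{theorem}

\begin{proof}
Set $p=\eps/(8\kappa)$ and $\delta_0=\delta/(2D)$, and start with $\cF=\R^D$. For
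$i=1,\dots,D$, run $\AlgNext$ with $\cF$ and $i$, and replace $\cF$ by $\cF_y$. At the
end $\cF$ is a single point $\pw^*$, which we return.

In each round $\cF$ is determined by the earlier outputs, so privacy follows from
Theorems~\ref{thm:one} and~\ref{thm:composition}. For utility, take $\gamma=\beta/D$.
Initially $\opt(\cF)=0$, and with probability at least $1-\beta$ no round increases it
by more than $\Delta$. Then $|\viol(\pw^*)|\le D\Delta$, which is at most the stated
bound.
\end{proof}

\section{Learning Halfspaces}

\subsection{A Reduction to the Linear Feasibility Problem}

\begin{theorem}\label{thm:reduction}
Let $G\subset\R^d$ be finite, and let $D=d+1$, $\kappa=\kappa(D,\delta)$ and
$t=\tIP(4^{|G|},\delta/(2D))$. Halfspaces over $G$ have a proper
$(\eps,\delta)$-private $(\alpha,\beta)$-PAC learner with sample complexity
\begin{equation}\label{eq:n}
n=O\left(\frac{d^2\kappa t}{\eps\alpha}\log\frac{dt}{\eps\alpha\beta}\right).
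\end{equation}
\end{theorem}

\begin{proof}
Replace each labeled example $(\px,\sigma)$ by the constraint
$\{\pw\in\R^D:c_{\pw}(\px)=\sigma\}$. This halfspace is closed if $\sigma=1$ and open
if $\sigma=-1$, and there are $2|G|$ possible constraints. A sample labeled by a
halfspace becomes a realizable database, and $\viol(\pw)$ is exactly the set of
examples that $c_{\pw}$ mislabels.

Apply Theorem~\ref{thm:LP} with confidence parameter $\beta/2$, and output
$c_{\pw^*}$. For a large enough constant in~\eqref{eq:n}, the bound on
$|\viol(\pw^*)|$ is at most $\alpha n/10$, and Theorem~\ref{thm:generalization} applies
with confidence parameter $\beta/2$.
\end{proof}

Any interior point algorithm can be used here. The one of Cohen et
al.~\cite{CLNSS23} (see~\cite[Theorem~8]{NTY26}), modified as after
Proposition~\ref{prop:IP}, has $\tIP(N,\delta)=O(\log^*N\cdot\log^2(\log^*N/\delta))$.
With it, \eqref{eq:n} becomes $\tilde O(d^{2.5}\log^*|G|/(\eps\alpha))$, the first of
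the two bounds in~\cite{KT26}.

\subsection{Proof of Theorem~\ref{thm:main}}

Substituting Proposition~\ref{prop:IP} into~\eqref{eq:n} already proves
Theorem~\ref{thm:main} up to logarithmic factors. To get the exact factors, write
$L=\log\frac1\delta$ and $\Lambda=\log\frac{2d}{\alpha\beta}$.

Suppose that $\delta\le1/d$, so that $t\le 2^{O(\log^*|G|)}L$. We have
$\log L\le\log d+2\sqrt{L/d}$. Using $\kappa=O(\sqrt{dL})$ on the first term and
$\kappa\le2d$ on the second gives $\kappa\log L=O(\sqrt{dL}\,\Lambda)$. Hence
Theorem~\ref{thm:reduction} provides a $(1,\delta)$-private learner with sample
complexity
\[
2^{O(\log^*|G|)}\cdot\frac{d^2L\cdot\kappa\,(\Lambda+\log L)}{\alpha}
\ \le\ 2^{O(\log^*|G|)}\cdot\frac{d^{2.5}L^{1.5}\Lambda}{\alpha}.
\]
Theorem~\ref{thm:subsampling} with $r=\lceil2/\eps\rceil$ makes it
$(\eps,\delta)$-private at the cost of a factor $r$. Accuracy is unaffected, because
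the subsample is again i.i.d.

If $\delta>1/d$, take any learner that returns a consistent halfspace when there is
one. It needs $O(d\Lambda/\alpha)$ examples, and like every algorithm it is
$(0,1)$-private. Theorem~\ref{thm:subsampling} with $r=d$ makes it
$(0,\delta)$-private with $O(d^2\Lambda/\alpha)$ examples. \qed

\section{Open Questions}

The correct dependence on $d$ remains unknown. Appendix~\ref{sec:blocks} shows that it
is subquadratic if a factor of $2^{O(\log^*|G|)}$ is allowed. We do not know whether
that exponent can be combined with a linear dependence on $\log^*|G|$, or whether it
can be lowered to $1$. A second question is computational. The conditioned coloring can
be drawn by rejection sampling, but this may take exponentially many attempts. It would
be useful to find an efficiently samplable distribution for which
Theorem~\ref{thm:one} still holds.

\appendix

\section{Choosing Several Coordinates at Once}\label{sec:blocks}

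Nothing above depends on this appendix. Each conditioning pays for a union bound over
$(n+1)^{2D}$ pairs of sets, so it helps to condition less often. We fix $b$ coordinates
per round, using the convexification idea of~\cite{KMST20} in $\R^b$ only.

\begin{theorem}\label{thm:blocks}
Halfspaces over a finite set $G\subset\R^d$ have a proper $(\eps,\delta)$-private
$(\alpha,\beta)$-PAC learner with sample complexity
$d^{1.9}\cdot2^{O(\log^*|G|)}\cdot\frac1{\eps\alpha}\cdot
\polylog\bigl(\frac d{\alpha\beta\eps\delta}\bigr)$.
\end{theorem}

A function on an ordered set is \emph{quasi-concave} if its superlevel sets are
intervals.

\begin{proposition}[\cite{BNS16}]\label{prop:rec}
Let $\cY$ be a finite ordered set, and let $Q(\cS,y)$, for $y\in\cY$, change by at most
$1$ between neighboring databases. Let
$m\ge2^{C\log^*|\cY|}\cdot\frac1\eps\log\frac1{\beta\delta}$, where $C$ is an absolute
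constant. There is an $(\eps,\delta)$-private algorithm $\AlgRec$ with the following
property. If $Q(\cS,\cdot)$ is quasi-concave with maximum at least $m$, then with
probability at least $1-\beta$ it returns $y$ with $Q(\cS,y)\ge m/2$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
Let $D=d+1$, and let $\cK$ be the family of constraints from the proof of
Theorem~\ref{thm:reduction}. Split the coordinates into $r=\lceil D/b\rceil$ blocks of
size at most $b=\lceil D^{0.4}\rceil$. Set $p=\eps/(8\kappa(r,\delta))$ and
$\delta_0=\delta/(2r)$. We start with $\cF=\R^D$ and fix one block per round. We
describe a block of size $b$; a shorter one is handled in the same way.

\medskip\noindent\textbf{One round.}
Draw a random coloring with $t=1$, conditioned on being feasible. Let $\cS_0$ be $\cS$
with each uncolored row replaced by the trivial constraint $\R^D$. Let $\cR$ consist of
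one fixed point from each nonempty set $\cF\cap\bigcap_{K\in\cT}K$, for
$\cT\subseteq\cK$. With $\pi$ denoting the projection onto the block, define
\[
\cP_k=\operatorname{conv}\{\pi(\pw):\pw\in\cR
\text{ violates at most $k$ rows of }\cS_0\}.
\]
These sets increase with $k$, and $\cP_0\ne\emptyset$ by feasibility.

For $h=1,\dots,b$, suppose that $y_1,\dots,y_{h-1}$ have been chosen. Let $J_k$ be the
interval of all $y$ such that some point of $\cP_k$ begins with
$(y_1,\dots,y_{h-1},y)$. Each $J_k$ is determined by a subset of $\cR$. Let $\cY$
consist of $0$ and one point from each nonempty interval that a subset of $\cR$
determines in this way, so that $\log^*|\cY|\le\log^*|G|+O(1)$. Choose $y_h\in\cY$ by
running $\AlgRec$ on
\[
Q(\cS_0,y)=\bigl|\{k\in\mathbb Z:(h-1)m\le k<hm\text{ and }y\in J_k\}\bigr|,
\]
with privacy parameters $(1/\kappa(b,\delta_0),\,\delta_0/(2b))$ and confidence
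parameter $\beta/(4D)$. An integer
$m=\sqrt b\cdot2^{O(\log^*|G|)}\polylog\bigl(\frac d{\beta\delta}\bigr)$ meets the
requirement of Proposition~\ref{prop:rec}. Finally, put $\py=(y_1,\dots,y_b)$ and
replace $\cF$ by $\cF\cap\pi^{-1}(\py)$.

\medskip\noindent\textbf{Privacy.}
If one row of $\cS_0$ changes, the old $\cP_k$ is contained in the new $\cP_{k+1}$ and
vice versa. So $Q$ changes by at most $1$, and by Theorem~\ref{thm:composition} the map
$\cS_0\mapsto\py$ is $(1,\delta_0)$-private. The privacy proof of
Theorem~\ref{thm:one} now applies with this map in place of steps (ii) and (iii). Each
round is thus $(8p,\delta_0)$-private, and the $r$ rounds together are
$(\eps,\delta)$-private.

\medskip\noindent\textbf{Utility.}
The intervals $J_k$ are nested, so $Q$ is quasi-concave. If some point of
$\cP_{(h-1)m}$ begins with $(y_1,\dots,y_{h-1})$, then $Q$ attains the value $m$ on
$\cY$, and a successful call returns $y_h\in J_{hm}$. By induction, except with
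probability $\beta/4$ over all $D$ calls, every round ends with $\py\in\cP_{bm}$.

By Carath\'eodory's theorem in $\R^b$, we then have $\py=\pi(\pw)$, where $\pw\in\cF$
is a convex combination of at most $b+1$ points of $\cR$, each violating at most $bm$
colored rows. A constraint that holds at all these points holds at $\pw$. So $\pw$
violates at most $M=(b+1)bm$ colored rows.

Now repeat the union bound of Theorem~\ref{thm:one}, with $k=\opt(\cF)$. The
event~\eqref{eq:bad} becomes: no row of $U$ is colored, and at most $M$ rows of $V$ are
colored. Let $Z$ be the number of colored rows in $V\setminus U$. By Markov's
inequality for $2^{-Z}$, the unconditioned probability of this event is at most
\[
(1-p)^{|U|}\cdot2^M(1-p/2)^{|V\setminus U|}\le(1-p)^k\cdot2^Me^{-p\Delta/2},
\]
as in~\eqref{eq:prob}. Take
$\Delta=\frac2p\bigl(M+\ln\frac{4r(n+1)^{2D}}\beta\bigr)$. With probability at least
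$1-\beta/2$ in total, no round increases $\opt(\cF)$ by more than $\Delta$. The final
point then violates at most
\[
r\Delta\le\frac{r^{1.5}(b^{2.5}+D)}{\eps}\cdot2^{O(\log^*|G|)}
\polylog\Bigl(\frac{dn}{\beta\delta}\Bigr)
\]
rows of $\cS$. Since $r^{1.5}(b^{2.5}+D)=O(d^{1.9})$, this is at most $\alpha n/10$ for
a sample of the stated size. Theorem~\ref{thm:generalization}, with confidence
parameter $\beta/2$, completes the proof.
\end{proof}

\end{document}
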